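# Optimal Mistake Bounds for Online Multiple Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how many extra mistakes an online linear classifier makes when it has to learn its kernel. With a known kernel and margin $\gamma$, the optimal mistake bound is $\lfloor M\rfloor$, where $M=1/\gamma^2$. With $K$ candidate kernels, the known linear learners have the bound $O(M\log K)$. We consider both *combining* the kernels convexly and *selecting* one of them. For each problem we find the optimal excess over $\lfloor M\rfloor$, up to absolute constants, for all $M$ and $K$. For combination, the excess is $\Theta(K\log(1+M/K))$ when $K\le M$ and $\Theta(M\log(1+K/M))$ otherwise. For selection, it is $\Theta(K\log(\log M/\log K))$ when $K\le\sqrt M$ and $\Theta(\sqrt M\log(1+K/\sqrt M))$ otherwise. In particular, combining two kernels costs $\Theta(\log M)$ extra mistakes, and choosing between them costs $\Theta(\log\log M)$.

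## 1 Introduction

The margin of a classification problem depends on the kernel that represents the data, and a good kernel is rarely known in advance. In multiple kernel learning [13], the learner receives $K$ kernels and looks for a linear classifier in the feature space of one of their convex combinations. For a single normalized kernel with margin $\gamma$, the Perceptron makes at most $M=1/\gamma^2$ mistakes [17], and no deterministic learner has a better guarantee. We ask how much this bound must grow when the kernel is unknown.

The Perceptron on the sum of the kernels makes at most $KM$ mistakes. Group-norm Perceptrons reduce this to $O(M\log K)$ [10, 12]. To our knowledge, this is the best published bound for linear learners, even when a single kernel separates the data. In the statistical setting, both a multiplicative $\log K$ bound [6] and a bound additive in $K$, up to logarithmic factors [18], are known.

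Learners that give up linearity are easier to design. A weighted vote of $K$ Perceptrons makes $O(M+\log K)$ mistakes when one kernel separates the data [11]. One can also clip the predictions of Passive-Aggressive learners [7] and merge them by Vovk's algorithm for the square loss [19]. This gives $M+2\log K$ against the best kernel, and $M+O(K\log(1+M/K))$ against the best combination when $K\le M$. However, a vote or a mixture of clipped predictions is not a linear classifier for any combination of the kernels. Clipping is essential to that argument: the raw predictions can be as large as $\sqrt M$, so a few of them can overturn all the others.

In this work, we settle the question for deterministic linear learners on separable data. Let $C(M,K)$ be the optimal mistake bound when some convex combination of the kernels has margin $M^{-1/2}$, and let $S(M,K)$ be the optimal bound when a single kernel does. We prove that for all $M\ge1$ and $K\ge2$,
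$$C(M,K)=\lfloor M\rfloor+\Theta(\chi),\qquad S(M,K)=\lfloor M\rfloor+\Theta(\psi),$$
where
$$\chi=\begin{cases}K\log\left(1+\frac MK\right),&K\le M,\\[2pt] M\log\left(1+\frac KM\right),&K>M,\end{cases}\qquad \psi=\begin{cases}K\log\frac{\log M}{\log K},&K\le\sqrt M,\\[2pt] \sqrt M\log\left(1+\frac K{\sqrt M}\right),&K>\sqrt M.\end{cases}$$
Thus, as $M\to\infty$, a linear learner can compete with the best combination within a factor $1+o(1)$ if and only if $K=o(M)$. It can do so with the best single kernel if and only if $\log K=o(\sqrt M)$. Both of our algorithms attach to each candidate kernel a *certificate*, which in its basic form is a lower bound on the inverse squared margin. They then choose a hypothesis on which any mistake advances a soft minimum of the certificates by a full unit.

Section 2 defines the problems and states three lemmas. Section 3 constructs the Averaged Maximum Margin algorithm for combination, and Sect. 4 constructs the Leveled Perceptron for selection. Section 5 proves the matching lower bounds.

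## 2 The Certificate Framework

### 2.1 Problem Settings

An instance is a vector $\mathbf x=(\mathbf x^1,\dots,\mathbf x^K)$, where $\mathbf x^j\in\mathbb R^d$ is the feature vector of the $j$th kernel and $\|\mathbf x^j\|\le1$. We write $\langle\mathbf u,\mathbf x\rangle=\sum_j\langle\mathbf u^j,\mathbf x^j\rangle$ and $r_+=\max(r,0)$. Unmarked norms are Euclidean, unmarked logarithms are natural, and all hidden constants are absolute.

In each trial, a deterministic learner observes $\mathbf x$, predicts a label, and receives the true label $y\in\{-1,+1\}$. A *linear learner* fixes a vector $\mathbf h$ before observing $\mathbf x$ and predicts $\operatorname{sign}\langle\mathbf h,\mathbf x\rangle$, where $\operatorname{sign}0=+1$. A vector $\mathbf u$ *separates* the sequence if $y\langle\mathbf u,\mathbf x\rangle\ge1$ in every trial.

In the *combination* problem, the sequence has a separator with $\sum_j\|\mathbf u^j\|\le\sqrt M$. Equivalently, some convex combination of the kernels has margin at least $M^{-1/2}$, because $(\sum_j\|\mathbf u^j\|)^2$ is the minimum of $\sum_j\|\mathbf u^j\|^2/\mu_j$ over probability vectors $\mu$, with $0/0=0$. In the *selection* problem, we require in addition that only one block of $\mathbf u$ is nonzero. The numbers $C(M,K)$ and $S(M,K)$ are the best worst-case mistake bounds of linear learners for these problems, maximized over $d$.

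Our algorithms change their state only after a mistake. We denote by $\mathbf a_t=y\mathbf x$ the signed example of the $t$th mistake. The hypothesis that made this mistake satisfies $\langle\mathbf h,\mathbf a_t\rangle\le0$.

### 2.2 The Certificate Bound

Let $\Omega$ be the $(K-1)$-dimensional open simplex of positive probability vectors. Fix $\beta\ge1$ and put $q=1+1/\beta$. For $\mu\in\Omega$, define
$$\|\mathbf u\|_\mu=\Big(\sum_j\mu_j^{1-q}\|\mathbf u^j\|^q\Big)^{1/q}.$$
For a separable sequence, let $V_t=\{\mathbf u:\langle\mathbf u,\mathbf a_i\rangle\ge1\text{ for all }i\le t\}$, and let
$$\mathbf w_t(\mu)=\arg\min_{\mathbf u\in V_t}\|\mathbf u\|_\mu,\qquad N_t(\mu)=\beta\|\mathbf w_t(\mu)\|_\mu^2 .$$
We call $N_t(\mu)$ the certificate of $\mu$. When $\beta=1$, the vector $\mathbf w_t(\mu)$ is the maximum margin classifier of the past mistakes under the kernel with weights $\mu$, and $N_t(\mu)$ is its inverse squared margin. Larger values of $\beta$ play the role of the exponent in the $p$-norm algorithms [9].

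We need three lemmas, whose proofs are given in Appendix A. For $\beta=1$, part 2 of the first lemma is the usual progress inequality of online maximum margin algorithms [14]. Part 3 strengthens the known convexity of $N_t$ [13].

**Lemma 1.** *Let every block of $\mathbf a$ have norm at most $1$, and let $z(\mu)=\langle\mathbf w_t(\mu),\mathbf a\rangle$. Then:*

1. *$N_t$ and $z$ are continuous on $\Omega$, and $|z|\le\sqrt{N_t}$.*
2. *If $\mathbf a=\mathbf a_{t+1}$, then $N_{t+1}\ge N_t+(1-z)_+^2$.*
3. *If $\mu=(1-s)\mu'+s\mu''$ with $\mu',\mu''\in\Omega$ and $s\in[0,1]$, then*
$$\big(z(\mu)-(1-s)z(\mu')-sz(\mu'')\big)^2\le(1-s)N_t(\mu')+sN_t(\mu'')-N_t(\mu).$$

The second lemma replaces clipping. It shows that, under the inequality in part 3, the average prediction cannot be dominated by rare and very large values. Its constant does not depend on the dimension.

**Lemma 2.** *Let $\delta=10^{-3}$. Let $U$ and $\zeta$ be continuous on a bounded open convex set, with $e^{-U}$ and $\zeta e^{-U}$ integrable. Suppose that, whenever $\mu=(1-s)\mu'+s\mu''$ with $s\in[0,1]$,*
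$$\big(\zeta(\mu)-(1-s)\zeta(\mu')-s\zeta(\mu'')\big)^2\le(1-s)U(\mu')+sU(\mu'')-U(\mu).\tag{1}$$
*Let $\mathbb E$ denote expectation under the density proportional to $e^{-U}$. If $\mathbb E\zeta\ge0$, then*
$$\mathbb E\exp\big(-(\delta+\zeta)_+^2\big)\le e^{-\delta^2}.$$

In the selection problem the candidates do not form a convex set, and we use other weights. For $T\ge1$, put $B=1+\sqrt T$ and $X=T+45K$, and define
$$\varphi_1(x)=-8\log\big(1-e^{-x/(8B)}\big)\quad(x>0),\qquad \varphi_2(x)=45\log\frac{3\log X}{\log x}\quad(x>1).$$
Their negative derivatives are
$$p_1(x)=\frac1{B(e^{x/(8B)}-1)},\qquad p_2(x)=\frac{45}{x\log x}.$$
Each of these decreases from $\infty$ to $0$ on its domain.

**Lemma 3.** *Let $(\varphi,p)$ be either of the two pairs. Suppose that $p(x)\le1$ and $0\le v\le\min\{B,1/p(x)\}$. For the second pair, suppose also that $x\le X$. Then $x+v^2-1$ is in the domain of $\varphi$, and*
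$$0\le\varphi(x+v^2-1)\le\varphi(x)-2p(x)(v-1).$$

## 3 The Averaged Maximum Margin Algorithm

The Averaged Maximum Margin algorithm, or AMM, averages the classifiers $\mathbf w_t(\mu)$ and gives more weight to combinations with small certificates. Let $d\mu$ be the uniform probability measure on $\Omega$, let $\lambda=\delta^2=10^{-6}$, and put
$$Z_t=\int_\Omega e^{-\lambda N_t(\mu)}\,d\mu .$$
The algorithm is given in Figure 1. The integral in step 2 exists by part 1 of Lemma 1.

> **The AMM algorithm** (parameter $\beta\ge1$)
>
> 1. Set $t\gets0$.
> 2. Set $\mathbf h\gets Z_t^{-1}\int_\Omega\mathbf w_t(\mu)e^{-\lambda N_t(\mu)}d\mu$.
> 3. Predict with $\mathbf h$ until a mistake occurs on some $(\mathbf x,y)$.
> 4. Set $\mathbf a_{t+1}\gets y\mathbf x$ and $t\gets t+1$, and return to step 2.

*Figure 1: The algorithm for combining kernels.*

**Lemma 4.** *After $t$ mistakes of AMM, $Z_t\le e^{-\lambda t}$.*

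*Proof.* Since $N_0=0$, we have $Z_0=1$. Consider mistake $t+1$, and let $z(\mu)=\langle\mathbf w_t(\mu),\mathbf a_{t+1}\rangle$. By parts 1 and 3 of Lemma 1, the functions $U=\delta^2N_t$ and $\zeta=-\delta z$ are continuous, satisfy the integrability conditions of Lemma 2, and satisfy (1). Moreover, $\mathbb E\zeta=-\delta\langle\mathbf h,\mathbf a_{t+1}\rangle\ge0$. Part 2 of Lemma 1 and Lemma 2 give
$$\frac{Z_{t+1}}{Z_t}\le\mathbb E\,e^{-\lambda(1-z)_+^2}=\mathbb E\,e^{-(\delta+\zeta)_+^2}\le e^{-\lambda}.\qquad\square$$

**Theorem 5.** *In the combination problem, AMM makes at most*
$$\beta M\Big(1+\frac KM\Big)^{2/(\beta+1)}+10^6(K-1)\log\Big(1+\frac MK\Big)$$
*mistakes. Consequently, $C(M,K)\le\lfloor M\rfloor+O(\chi)$.*

*Proof.* We bound $Z_t$ from below by shrinking the simplex, as in [4]. Let $\mathbf u$ be the separator, let $\mu^*_j=\|\mathbf u^j\|/\sum_i\|\mathbf u^i\|$, and let $\eta=M/(M+K)$. The set $\eta\mu^*+(1-\eta)\Omega$ has measure $(1-\eta)^{K-1}$. On this set $\mu_j\ge\eta\mu_j^*$ for all $j$, so
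$$N_t(\mu)\le\beta\|\mathbf u\|_\mu^2\le\beta\eta^{-2(q-1)/q}\Big(\sum_j\|\mathbf u^j\|\Big)^2\le\beta M\eta^{-2/(\beta+1)}.$$
Hence $Z_t\ge(1-\eta)^{K-1}\exp(-\lambda\beta M\eta^{-2/(\beta+1)})$. Comparing this with Lemma 4 gives the mistake bound.

For $K\le M$, take $\beta=1$. The bound is then at most $M+K+10^6K\log(1+M/K)$. For $K>M$, take $\beta=2\log(1+K/M)>1$. The bound is then at most $e\beta M+10^6M=O(\chi)$. Since $\chi\ge\log2$, replacing $M$ by $\lfloor M\rfloor$ changes only the constant. $\square$

With $\beta=1$, the algorithm does not need to know the margin. We have not optimized the constant $10^6$, and we do not analyze the time needed to evaluate the integral.

## 4 The Leveled Perceptron Algorithm

For selection, one vector $\mathbf w_j\in\mathbb R^d$ per kernel suffices. We maintain the invariant that $\langle\mathbf u,\mathbf w_j\rangle\ge\|\mathbf w_j\|^2$ for every $\mathbf u\in\mathbb R^d$ that separates the past mistakes in block $j$. Thus the cosine between $\mathbf u$ and a nonzero $\mathbf w_j$ is at least $\|\mathbf w_j\|/\|\mathbf u\|$, and the certificate $N_j=\|\mathbf w_j\|^2$ is at most $\|\mathbf u\|^2$.

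The next lemma is a form of the cosine bound of Bshouty and Haddad-Zaknoon [5], who show that maximizing their bound gives the aggressive ROMMA update of Li and Long [14].

**Lemma 6.** *Let $\mathbf w,\mathbf a\in\mathbb R^d$ with $\|\mathbf a\|\le1$. Put $N=\|\mathbf w\|^2$, and suppose that $v=1-\langle\mathbf w,\mathbf a\rangle>0$. Define*
$$\mathbf w'=\frac{N+v}{\|\mathbf w+v\mathbf a\|^2}(\mathbf w+v\mathbf a).\tag{2}$$
*Then $\|\mathbf w'\|^2\ge N+v^2$. Every $\mathbf u$ with $\langle\mathbf u,\mathbf w\rangle\ge N$ and $\langle\mathbf u,\mathbf a\rangle\ge1$ satisfies $\langle\mathbf u,\mathbf w'\rangle\ge\|\mathbf w'\|^2$. If the denominator in (2) vanishes, no such $\mathbf u$ exists.*

*Proof.* Such a $\mathbf u$ has $\langle\mathbf u,\mathbf w+v\mathbf a\rangle\ge N+v>0$, which proves the last two claims. Let $Q=\|\mathbf w+v\mathbf a\|^2$, and note that $Q\le N+2v-v^2$. Then
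$$\|\mathbf w'\|^2=(N+v)^2/Q\ge2(N+v)-Q\ge N+v^2.\qquad\square$$

If the denominator vanishes, we set $N_j=\infty$ and never use kernel $j$ again.

The algorithm works in stages. A stage has a cap $T\ge1$, and kernel $j$ is *active* while $N_j\le T$. With $B$ and $X$ as in Sect. 2.2, define
$$\Delta_1(T)=8B\log\Big(1+\frac KB\Big)+8K\log\Big(1+\frac BK\Big),\qquad \Delta_2(T)=45K+45K\log\frac{3\log X}{\log(45K)},$$
and let $\Delta=\min\{\Delta_1,\Delta_2\}$. The stage uses the pair $(\varphi,p)$ whose index attains this minimum. The function $\Delta$ is continuous, increasing, unbounded and at least $1$. We can therefore define caps $1=T_0<T_1<\cdots$ by $\Delta(T_i)=2^i\Delta(1)$.

The algorithm is given in Figure 2. Its weights are normalized by a common shift $m$, as in the implicitly normalized forecaster [2].

> **The Leveled Perceptron algorithm**
>
> 1. Set $\mathbf w_j\gets\mathbf 0$ for all $j$.
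> 2. For $T=T_0,T_1,\dots$, repeat the following while $A=\{j:N_j\le T\}$ is nonempty.
>    1. Find $m$ with $\sum_{j\in A}p(N_j-m)=1$, and set $\pi_j\gets p(N_j-m)$.
>    2. Set $\mathbf h^j\gets\pi_j\mathbf w_j$ for $j\in A$, and $\mathbf h^j\gets\mathbf 0$ otherwise.
>    3. Predict with $\mathbf h$ until a mistake occurs, with signed example $\mathbf a$.
>    4. For each $j\in A$, set $v_j\gets(1-\langle\mathbf w_j,\mathbf a^j\rangle)_+$. If $v_j>0$, update $\mathbf w_j$ by (2), using $\mathbf a^j$.

*Figure 2: The algorithm for selecting a kernel.*

**Lemma 7.** *Suppose that all certificates are at least $L$ when a stage with cap $T$ begins. If some kernel is still active after $t$ mistakes in this stage, then $\min_jN_j\ge L+t-\Delta(T)$.*

*Proof.* While $A$ is nonempty, define
$$\Psi=\max_m\Big(m-\sum_{j\in A}\varphi(N_j-m)\Big),$$
where $m$ ranges over the values for which all terms are defined. The expression is concave in $m$, and its maximizer is the shift that the algorithm uses.

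At this shift, put $x_j=N_j-m$, so that $p(x_j)=\pi_j\le1$. The smallest $x_j$ has weight at least $1/K$. For the second pair, it is therefore at most $45K$, and every active $x_j$ is at most $T+45K=X$. For both pairs, then, $x_j>0$ and $\varphi(x_j)\ge0$. Hence
$$\Psi\le m\le\min_jN_j.\tag{3}$$

At the start of the stage, evaluate the expression at $m=L-x_0$, where $x_0=8B\log(1+K/B)$ for the first pair and $x_0=45K$ for the second. This gives
$$\Psi\ge L-x_0-K\varphi(x_0)=L-\Delta(T).\tag{4}$$

Now consider a mistake after which the new active set $A'\subseteq A$ is nonempty. Since $\sum_{j\in A}\pi_j\langle\mathbf w_j,\mathbf a^j\rangle\le0$, we have $\sum_{j\in A}\pi_jv_j\ge1$. Also, $v_j\le1+\sqrt{N_j}\le B$. Put $\bar v_j=\min\{v_j,1/\pi_j\}$. We still have $\sum_{j\in A}\pi_j\bar v_j\ge1$, because any truncated term equals $1$.

By Lemma 6, each active certificate grows by at least $\bar v_j^2$. We evaluate the new potential $\Psi'$ at the shift $m+1$, and then apply both inequalities of Lemma 3:
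$$\begin{aligned}\Psi'&\ge m+1-\sum_{j\in A'}\varphi(x_j+\bar v_j^2-1)\ \ge\ m+1-\sum_{j\in A}\varphi(x_j+\bar v_j^2-1)\\&\ge\Psi+1+2\sum_{j\in A}\pi_j(\bar v_j-1)\ \ge\ \Psi+1.\end{aligned}$$
Together with (3) and (4), this proves the lemma. $\square$

**Theorem 8.** *In the selection problem, the Leveled Perceptron makes at most $M+8\Delta(M)$ mistakes, without knowing $M$. Consequently, $S(M,K)\le\lfloor M\rfloor+O(\psi)$.*

*Proof.* Let $I$ be the first index with $T_I\ge M$, and put $T_{-1}=0$. The certificate of the separating kernel never exceeds $M$, so stage $I$ never ends. By Lemma 7, that stage has at most $M-T_{I-1}+\Delta(T_I)$ mistakes. For a stage $i<I$, apply the lemma just before its last mistake. The stage has at most $T_i-T_{i-1}+\Delta(T_i)+1$ mistakes. The total is at most
$$M+2\sum_{i\le I}\Delta(T_i)\le M+4\Delta(T_I)\le M+8\Delta(M).$$

If $K>\sqrt M$, then $\Delta_1(M)\le16\sqrt M\log(1+K/\sqrt M)+16\sqrt M=O(\psi)$. If $K\le\sqrt M$, then $\log M/\log K\ge2$ and $\log(M+45K)/\log(45K)\le1+\log M/\log K$, so $\Delta_2(M)=O(\psi)$. Finally, $\psi\ge\log2$, so we may replace $M$ by $\lfloor M\rfloor$. $\square$

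## 5 Lower Bounds

Throughout this section $n=\lfloor M\rfloor$, and $d$ is sufficiently large.

### 5.1 Combining Kernels

**Theorem 9.** *In the combination problem, every deterministic learner, linear or not, can be forced to make $\lfloor M\rfloor+\Omega(\chi)$ mistakes. Hence $C(M,K)=\lfloor M\rfloor+\Theta(\chi)$.*

*Proof.* The adversary always gives the label opposite to the prediction. It first presents $(\mathbf e_i,\dots,\mathbf e_i)$ for $i=1,\dots,n$, where the $\mathbf e_i$ are orthonormal. Let $\mathbf s=\sum_iy_i\mathbf e_i$. For every probability vector $\mu$, the vector with blocks $\mathbf u^j=\mu_j\mathbf s$ separates these examples and has $\sum_j\|\mathbf u^j\|=\sqrt n$.

All later instances have the form $\mathbf x^j=c_j\mathbf s/\sqrt n$ with $|c_j|\le1$, so that
$$\langle\mathbf u,\mathbf x\rangle=\sqrt n\sum_j\mu_jc_j.\tag{5}$$
By restricting $\mu$ to point masses and halving the candidates with $c_j=\pm1$, the adversary forces $\lfloor\log_2K\rfloor$ further mistakes. This proves the theorem for $n<640$.

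For $n\ge640$, put $m=\min\{\lfloor K/2\rfloor,\lfloor n/640\rfloor\}$ and $r=\lfloor\log_2(K/m)\rfloor\ge1$. Index $m2^r$ of the kernels by pairs $(i,\sigma)\in\{1,\dots,m\}\times\{-1,1\}^r$, and set $\mu_j=c_j=0$ for the others. Given $\theta^1,\dots,\theta^r\in[-1,1]^m$, let
$$\mu_{i,\sigma}=\frac1m\prod_{k=1}^r\frac{1+\sigma_k\theta_i^k}2 .$$
The adversary plays $r$ phases. In phase $k$ it uses $c_{i,\sigma}=(\varepsilon_i\sigma_k-\tau)/2$, with $\varepsilon\in\{-1,1\}^m$ and $\tau\in[-1,1]$. By (5),
$$\langle\mathbf u,\mathbf x\rangle=\tfrac{\sqrt n}2(Y-\tau),\qquad Y=\langle\varepsilon,\theta^k\rangle/m.$$
Thus phase $k$ constrains only $\theta^k$.

Let $P$ be the polytope of values of $\theta^k$ that satisfy the constraints of the first $t$ trials of the phase. We maintain $\operatorname{vol}P\ge2^m4^{-t}$. Let $\theta^k$ be uniform on $P$, with covariance $\Sigma$. A Gaussian maximizes entropy for a given covariance, so
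$$\operatorname{tr}\Sigma\ge m(\det\Sigma)^{1/m}\ge\frac{m(\operatorname{vol}P)^{2/m}}{2\pi e}\ge\frac m5\,16^{-t/m}.$$
By averaging over signs, some $\varepsilon$ has $\varepsilon^T\Sigma\varepsilon\ge\operatorname{tr}\Sigma$. For this $\varepsilon$, we have $\operatorname{Var}Y\ge64/n$ as long as $t\le m\log_{16}(n/(320m))$.

The density of $Y$ is log-concave. A log-concave density on the line is bounded by the inverse of its standard deviation [16, Lemma 5.5], here by $\sqrt n/8$. Choose $\tau$ to be the median of $Y$. Each of the events $Y\ge\tau+2/\sqrt n$ and $Y\le\tau-2/\sqrt n$ then has probability at least $1/4$. Either label therefore preserves the volume bound.

The $r$ phases force at least $rm\log_{16}(n/(320m))$ mistakes. Since $K/m\ge2$, $n/m\ge640$ and $m=\Theta(\min\{K,M\})$, this is
$$\Omega\big(m\log(1+K/m)\log(1+n/m)\big)=\Omega(\chi).$$
The matching upper bound is Theorem 5. $\square$

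### 5.2 Selecting a Kernel

The adversary keeps a set of *live* kernels, initially all of them. Each live kernel $j$ has a *witness* $\mathbf u_j\in\mathbb R^d$, initially zero, that separates the past examples in block $j$. In this subsection $N_j$ denotes $\|\mathbf u_j\|^2$. The sequence is legal if some live kernel ends with $N_j\le M$.

Given the hypothesis $\mathbf h$, the adversary constructs $\mathbf a$ with $\langle\mathbf h,\mathbf a\rangle\le0$. It presents $(\mathbf x,y)=(-\mathbf a,-1)$, which forces a mistake. Dead kernels receive $\mathbf a^j=\mathbf 0$.

In each trial, let $\mathbf e_j$ be a unit vector orthogonal to $\mathbf h^j$, to $\mathbf u_j$ and to all earlier examples in block $j$. A *neutral move* takes $\mathbf a^j=\mathbf e_j$ and adds $\mathbf e_j$ to $\mathbf u_j$. It forces a mistake and increases every live $N_j$ by $1$. The adversary can also raise any $N_j$ at will, by adding a multiple of such an orthogonal vector to the witness.

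**Lemma 10.** *Suppose that every live $N_j$ is at least $1$. Then $\mathbf h$ determines a probability vector $\pi$ on the live kernels with the following property. For any numbers $v_j\in[0,1+\sqrt{N_j}]$ with $\sum_j\pi_jv_j\ge1$, the adversary can force a mistake after which:*

1. *kernel $j$ is dead if $v_j=1+\sqrt{N_j}$;*
2. *$N_j$ is unchanged if $v_j=0$;*
3. *otherwise $N_j$ has increased by $v_j^2/(1-c_j^2)$, where $c_j=(1-v_j)/\sqrt{N_j}$.*

*Proof.* Take $\pi_j$ proportional to $\|\mathbf h^j\|/\sqrt{N_j}$, or uniform if all these numbers vanish. Let $\mathbf b_j=\mathbf h^j/\|\mathbf h^j\|$ if $c_j<0$ and $\mathbf h^j\ne\mathbf 0$, and let $\mathbf b_j=\mathbf u_j/\|\mathbf u_j\|$ otherwise. Since $|c_j|\le1$, we may set
$$\mathbf a^j=c_j\mathbf b_j+\sqrt{1-c_j^2}\,\mathbf e_j.$$
In all cases $\langle\mathbf h^j,\mathbf a^j\rangle\le c_j\|\mathbf h^j\|$. The sum of these bounds is a nonnegative multiple of $\sum_j\pi_j(1-v_j)\le0$, so the learner errs.

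In all cases we also have $\langle\mathbf u_j,\mathbf a^j\rangle\ge c_j\sqrt{N_j}=1-v_j$. If $v_j=0$, the witness remains valid. If $0<v_j<1+\sqrt{N_j}$, then $|c_j|<1$, and we add $v_j\mathbf e_j/\sqrt{1-c_j^2}$ to the witness. This satisfies the new constraint and preserves the earlier ones. $\square$

Our first strategy removes a small fraction of the candidates with each mistake, in the manner of Angluin's lower bounds for equivalence queries [1].

**Lemma 11.** *$S(M,K)\ge n+\frac19\sqrt M\log(1+K/\sqrt M)$.*

*Proof.* Make $n$ neutral moves, and put $b=1+\sqrt n\ge2$. While $k\ge2$ kernels are live, apply Lemma 10 with $v_j=b$ for the $\lceil k/b\rceil$ heaviest ones and $v_j=0$ for the others. At least one kernel survives, and the survivors keep $N_j=n$.

Each such move multiplies $k+b$ by at least $1-1/b\ge e^{-1/\sqrt n}$. The number of moves until $k=1$ is therefore at least
$$\sqrt n\log\frac{K+b}{1+b}\ge\sqrt{M/2}\,\log\Big(1+\frac K{6\sqrt M}\Big)\ge\frac19\sqrt M\log\Big(1+\frac K{\sqrt M}\Big).\qquad\square$$

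The second strategy obtains several extra mistakes from each kernel before giving it up.

**Lemma 12.** *Let $g_i=K^{2\cdot3^i}$. If $I\ge1$ and $g_{I+1}\le M$, then $S(M,K)\ge M-1+(K-1)I/2$.*

*Proof.* Note that $g_1\ge64$ and $g_{i+1}=g_i^3$. Start with $2g_I^2$ neutral moves. From then on, all live kernels share a common value $N$, except for at most one *decoy*. The amount by which the decoy's value exceeds $N$ is its *lead*. We use two moves from Lemma 10.

- *Jump $i$* is available when the decoy has weight at least $1/g_i$. Take $v=g_i$ for the decoy and $v=0$ for the others. Then $N$ is unchanged. The decoy has $c^2\le1/2$, so its lead grows by at most $2g_i^2$.
- *Retreat $i$* is available when the decoy has weight below $1/g_i$. Take $v=0$ for the decoy and $v=1+2/g_i$ for the others. This is allowed because $(1-1/g_i)(1+2/g_i)\ge1$. Then $N$ grows by at least $1$ and at most $(1+2/g_i)^2/(1-4/g_i^2)\le1+6/g_i$.

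The adversary plays a series of excursions. An excursion begins by naming the heaviest live kernel as the decoy and making jump 1. This is possible because that kernel has weight at least $1/K$. After jump $i<I$, the adversary makes retreat $i+1$ until jump $i+1$ becomes available, and then makes that jump. If the lead becomes nonpositive first, the adversary raises the decoy's value to $N$ and ends the excursion. After jump $I$, it declares the decoy dead and ends the excursion.

We stop after $(K-1)I$ jumps in total. Each death takes $I$ jumps, so at least two kernels are live until then.

After jump $i$, the lead is at most $\sum_{l\le i}2g_l^2\le4g_i^2$. At most $4g_i^2$ retreats therefore occur before the next jump. They increase $N$ by at most their number plus $24g_i^2/g_{i+1}<1/2$. The jump itself forces a mistake without increasing $N$. Hence, when we stop, the number of mistakes is at least $N+(K-1)I/2$, and
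$$N\le2g_I^2+(K-1)I\big(4g_I^2+\tfrac12\big)\le5KIg_I^2\le g_I^3\le M.$$
Here we used $g_I\ge K^{6I}\ge5KI$. Finally, make neutral moves until $M-1<N\le M$. The witness of any live kernel other than the decoy is a legal separator. $\square$

**Theorem 13.** *For all $M\ge1$ and $K\ge2$, $S(M,K)=\lfloor M\rfloor+\Theta(\psi)$.*

*Proof.* The upper bound is Theorem 8. Put $E=S(M,K)-n$. If $K>\sqrt M$, then Lemma 11 gives $E\ge\psi/9$.

If $K\le\sqrt M$, the same lemma gives $E\ge K(\log2)/9$. Let $I$ be the largest positive integer with $g_{I+1}\le M$, or let $I=0$ if there is none. Then $\log M/\log K<18\cdot3^I$. Moreover, $KI\le4(E+1)$, by Lemma 12 when $I\ge1$. Thus
$$\psi\le K\log18+KI\log3=O(E).\qquad\square$$

## Appendix A. Proofs of Sect. 2

*Proof (Lemma 1).* By Jensen's inequality, for every $\mathbf u$,
$$\|\mathbf u\|_\mu=\Big(\sum_j\mu_j\|\mathbf u^j/\mu_j\|^q\Big)^{1/q}\ge\sum_j\|\mathbf u^j\|\ge|\langle\mathbf u,\mathbf a\rangle|.\tag{6}$$
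In particular, $|z|\le\sqrt{N_t}$.

For $1<q\le2$, all $f,g\in L_q$ satisfy [3]
$$\Big\|\frac{f+g}2\Big\|_q^2+(q-1)\Big\|\frac{f-g}2\Big\|_q^2\le\frac{\|f\|_q^2+\|g\|_q^2}2.$$
Euclidean space embeds isometrically in $L_q$ by means of Gaussian variables, and hence so does a weighted $\ell_q$ sum of Euclidean spaces. The inequality therefore holds for $\|\cdot\|_\mu$.

Let $\mathbf w=\mathbf w_t(\mu)$ and $\mathbf u\in V_t$. The inequality shows that the continuous function
$$s\mapsto\beta\|\mathbf w+s(\mathbf u-\mathbf w)\|_\mu^2-s^2\|\mathbf u-\mathbf w\|_\mu^2$$
is midpoint convex, and so convex. Its right derivative at $0$ is nonnegative, by the minimality of $\mathbf w$. Comparing its values at $1$ and $0$ and using (6), we get
$$\beta\|\mathbf u\|_\mu^2\ge N_t(\mu)+\big(\langle\mathbf u,\mathbf a\rangle-z(\mu)\big)^2.\tag{7}$$
Taking $\mathbf u=\mathbf w_{t+1}(\mu)$ proves part 2.

The function $\mu_j^{1-q}\|\mathbf u^j\|^q$ is the perspective of a convex function, so it is jointly convex in $(\mu_j,\mathbf u^j)$. Since $2/q\ge1$, the function $\|\mathbf u\|_\mu^2$ is jointly convex as well. Take $\mathbf u=(1-s)\mathbf w_t(\mu')+s\mathbf w_t(\mu'')\in V_t$. Then $\beta\|\mathbf u\|_\mu^2\le(1-s)N_t(\mu')+sN_t(\mu'')$, and (7) gives part 3.

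It follows that $N_t$ is finite and convex on $\Omega$, and hence continuous. Finally, fix $\mu'$ and let $\mu''$ range over a small sphere around it, on which $N_t$ and $z$ are bounded. Part 3 shows that $z((1-s)\mu'+s\mu'')\to z(\mu')$ uniformly as $s\to0$. Thus $z$ is continuous. $\square$

*Proof (Lemma 2).* Let $f(\xi)=\exp(\delta^2-(\delta+\xi)_+^2)$. We must show that $\mathbb Ef(\zeta)\le1$. The function $f$ is nonincreasing, and (1) is unchanged when a constant is added to $\zeta$. It therefore suffices to treat $\mathbb E\zeta=0$. Steps 1 and 2 prove the claim on a compact interval, and Step 3 reduces the general case to it.

**Step 1: a tail bound on an interval.** Normalize $U$ so that $e^{-U}$ is a probability density. Put
$$\alpha=\Pr(\zeta>1),\qquad W=\mathbb E[\zeta\,\mathbf 1_{\zeta>1}].$$
We claim that
$$\alpha\le1/64\quad\Longrightarrow\quad W\le156\alpha.\tag{8}$$
We may assume that $\alpha>0$. Let $F$ be the distribution function, let $x(r)=F^{-1}(r)$, and let $J(r)=e^{-U(x(r))}$. By (1), $U$ is convex. The function $J$ is concave, since its one-sided derivatives are $-U'(x(r))$. Hence $J(r)/r$ is nonincreasing and $J(r)/(1-r)$ is nondecreasing. The first of these facts also shows that $\log F$ is concave.

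First let $r\in[2\alpha,1-2\alpha]$. By continuity and the definition of $\alpha$, each of the intervals $[r-\alpha,r]$ and $[r,r+\alpha]$ contains a point $r'$ with $\zeta(x(r'))\le1$. Both points satisfy $J(r')\ge J(r)/2$. Applying (1) with these two points as endpoints gives
$$\zeta(x(r))\le1+\sqrt{\log2}\le2.\tag{9}$$

Next let $0<r<r_1=2\alpha$, and put $\ell=\log(r_1/r)$. Let $D=4\,\mathbb E(-\zeta)_+$. By averaging, some $r_0\in[1/2,3/4]$ has $\zeta(x(r_0))\ge-D$. Write $x(r_1)=s\,x(r)+(1-s)x(r_0)$. The concavity of $\log F$ gives $\log r_1\ge s\log r+(1-s)\log r_0$, so
$$\frac1s\le1+\frac{\ell}{\log(r_0/r_1)}\le1+\ell.$$
Moreover, $J(r)\ge e^{-\ell}J(r_1)$ and $J(r_0)\ge J(r_1)/4$. For these three points, the right side of (1) is thus at most $\max\{\ell,\log4\}\le(2+\ell)^2$. Using (9) at $r_1$, we obtain $s\,\zeta(x(r))\le2+D+(2+\ell)$, and therefore
$$\zeta(x(r))_+\le(1+\ell)(D+4+\ell).$$
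When $r$ is uniform on $(0,r_1)$, the variable $\ell$ is exponential with mean $1$. The integral of the last bound over $(0,r_1)$ is therefore $2\alpha(2D+11)$. By symmetry, the same estimate holds on $(1-2\alpha,1)$. By (9), the middle range contributes at most $2\alpha$ to $W$. Hence $W\le\alpha(8D+46)$.

Since $\mathbb E\zeta=0$, we have $D=4\,\mathbb E\zeta_+\le4(1+W)$. Thus $W\le32\alpha W+78\alpha\le W/2+78\alpha$, which proves (8).

**Step 2: the claim on an interval.** If $\alpha>1/64$, then
$$\mathbb Ef(\zeta)\le e^{\delta^2}\big(1-\alpha(1-e^{-1})\big)\le e^{\delta^2-1/128}\le1.$$

Suppose that $\alpha\le1/64$. For $-\delta\le\xi\le1$, we have $f(\xi)\le1/(1+2\delta\xi+\xi^2)$ and
$$(1+2\delta\xi+\xi^2)(1-2\delta\xi)=1+\xi^2(1-4\delta^2-2\delta\xi)\ge1.$$
Hence $f(\xi)\le1-2\delta\xi$ on this range. The inequality extends to $\xi<-\delta$, where $f$ is constant. For $\xi>1$ we have $f(\xi)\le1/2$. Altogether,
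$$f(\xi)\le1-2\delta\xi+\big(2\delta\xi-\tfrac12\big)\mathbf 1_{\xi>1}.$$
By (8), $\mathbb Ef(\zeta)\le1+\alpha(312\delta-\frac12)\le1$.

**Step 3: localization.** We use the localization lemma of Lovász and Simonovits [15], in the following form due to Fradelizi and Guédon [8]. Let $G$ and $H$ be continuous on a compact convex set $Q$. Consider the log-concave probability measures $\nu$ on $Q$ with $\int G\,d\nu\ge0$. If there are any, the maximum of $\int H\,d\nu$ among them is attained at a point mass or at a measure with a log-affine density on a segment.

Let $Q$ be a compact convex subset of the domain, with nonempty interior. Let $\zeta_Q=\zeta-\mathbb E[\zeta\mid Q]$, and take
$$G=\zeta_Qe^{-U},\qquad H=(f(\zeta_Q)-1)e^{-U}.$$
At a point with $G\ge0$ we have $H\le0$. Now let $\nu$ be log-affine on a segment, with $\int G\,d\nu\ge0$. The measure $e^{-U}d\nu$ has density $e^{-\tilde U}$ on the segment, where $\tilde U-U$ is affine. The pair $(\tilde U,\zeta_Q)$ satisfies (1), so the interval case gives $\int H\,d\nu\le0$.

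The uniform measure on $Q$ is log-concave and has $\int G\,d\nu=0$. By localization, it has $\int H\,d\nu\le0$, that is, $\mathbb E[f(\zeta_Q)\mid Q]\le1$. Letting $Q$ increase to the whole domain proves the lemma by dominated convergence. $\square$

*Proof (Lemma 3).* Write $p=p(x)$ and $y=v^2-1\ge-1$. If $\kappa>0$ and $\kappa(v+1)\le1/2$, then $1+\kappa y>0$ and
$$\frac y{1+\kappa y}-2(v-1)=\frac{(v-1)^2\big(1-2\kappa(v+1)\big)}{1+\kappa y}\ge0.\tag{10}$$
We also use that $\log(1+s)$ and $1-e^{-s}$ are both at least $s/(1+s)$ for $s>-1$.

**Case 1: $\varphi=\varphi_1$.** From $p\le1$ we get $x\ge8B\log(1+1/B)\ge4$. Thus $x+y$ is in the domain, where $\varphi_1$ is positive. With $\kappa=(1/B+p)/8$,
$$\varphi_1(x)-\varphi_1(x+y)=8\log\Big(1+Bp\big(1-e^{-y/(8B)}\big)\Big)\ge8\log\Big(1+\frac{Bpy}{8B+y}\Big)\ge\frac{py}{1+\kappa y}.$$
Both $(v+1)/B$ and $(v+1)p$ are at most $2$, so (10) applies.

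**Case 2: $\varphi=\varphi_2$.** From $p\le1$ we get $x\ge16$. Also,
$$1<x+y\le x+(x\log x/45)^2\le x^3\le X^3,$$
so $\varphi_2(x+y)\ge0$. Put $\kappa=(1+1/\log x)/x\le2/x$. Then
$$\varphi_2(x)-\varphi_2(x+y)=45\log\Big(1+\frac{\log(1+y/x)}{\log x}\Big)\ge45\log\Big(1+\frac y{(x+y)\log x}\Big)\ge\frac{py}{1+\kappa y}.$$
If $v+1\le x/4$, then (10) applies. Otherwise $x+y\ge x(x/16+1/2)\ge x^{17/16}$, and hence
$$\varphi_2(x)-\varphi_2(x+y)\ge45\log\tfrac{17}{16}>2\ge2p(v-1).\qquad\square$$
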